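# Approximation Schemes for Net Profit in Capacitated Lot-Sizing with Bounded Inventory and Lost-Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of net profit in single-item lot-sizing with lost-sales, when production capacities, storage capacities, prices and costs all vary over time. The objective is a difference of revenue and cost, and we make no assumption on the profit margin. Our main result is a polynomial-time approximation scheme for any fixed number of facilities, and more generally for networks of bounded treewidth, under fixed-charge production costs and linear holding and shipping costs. Under the Exponential Time Hypothesis, the dependence of its exponent on the accuracy is optimal up to a logarithmic factor, already for three facilities. For one facility with concave production costs and linear holding costs we give a fully polynomial scheme. Unless P = NP, no constant factor is achievable when the number of facilities is part of the input, and no factor at all when storage carries a fixed charge.

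**Keywords:** Capacitated lot-sizing; Lost-sales; Bounded inventory; Net profit; Approximation schemes

## 1. Introduction

In the *capacitated lot-sizing problem with bounded inventory and lost-sales* (CLSP-BL), a firm decides when to produce an item and which demands to serve. Both production and storage are limited in every period. Hwang and Van den Heuvel (2009) solve the version without production limits in $O(T^4)$ time for $T$ periods. They propose production capacities and concave storage costs as subjects for further work. Time-varying production capacities make the problem NP-hard (Florian et al. 1980), so the question is how well it can be approximated.

The answer depends on the objective. Hwang and Van den Heuvel charge each unserved unit its selling price. The cost of a schedule is then the value of all demand minus the *net profit*, that is, minus revenue less production and holding costs. Minimizing cost and maximizing profit are therefore the same exact problem. They are different approximation problems, because a schedule of nearly minimum cost may earn nothing. Profit objectives often admit no approximation at all.

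We show that the net profit of the CLSP-BL can be approximated arbitrarily well, however thin the margin. This remains true for a fixed number of plants, warehouses and retailers that exchange stock over capacitated links. The condition is that economies of scale occur only in production. Table 1 lists the results. There $N$ is the input length, a scheme returns at least $1-\varepsilon$ times the optimal profit, and ETH is the Exponential Time Hypothesis.

**Table 1.** Approximability of net profit

| Setting | Algorithm | Lower bound |
|---|---|---|
| Fixed number of facilities, or bounded treewidth [a] | PTAS, time $N^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ | No $N^{o(1/\varepsilon)}$ scheme for three facilities, under ETH |
| One facility [b] | FPTAS | NP-hard (known) |
| Number of facilities in the input [a] | | Factor $T^{1-\delta}$ is NP-hard for every $\delta>0$ |
| One facility, one fixed charge on storage | | Every factor is NP-hard |

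[a] Fixed-charge production costs, linear holding and shipping costs.
[b] Concave production costs, linear holding costs.

With several facilities, stock levels cannot simply be rounded, since one misplaced unit may cost more than the whole optimal profit. We work with dual prices instead. We show that, after cancelling setups worth a small share of the profit, only a bounded number of setups matter at each separator of the network. The flows across the separator can then be encoded relative to these few setups.

Section 2 discusses related work, and Section 3 gives the models and their basic properties. Section 4 treats networks and Section 5 the single facility. Section 6 contains the lower bounds, and Section 7 concludes.

## 2. Literature Review

**Exact Algorithms.** Love (1973) introduced storage bounds into lot-sizing, and Sandbothe and Thompson (1990) combined stockouts with production capacities. Hwang and Van den Heuvel (2009) allow arbitrary prices together with storage bounds. Their method ranks demands by price net of holding cost. Ahmed et al. (2016) classify the complexity of concave cost flows in the grids that underlie serial supply chains.

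**Approximation of Cost.** Van Hoesel and Wagelmans (2001) and Chubanov et al. (2006) give fully polynomial schemes for the cost of single-facility capacitated lot-sizing. A cost scheme of this kind yields a profit scheme when the ratio of optimal cost to optimal profit is polynomially bounded. We assume no such bound.

**Approximation of Profit.** The profit in lot-sizing with market selection has no constant-factor approximation unless P = NP (Van den Heuvel et al. 2012). In a stochastic oracle model, Halman et al. (2012) prove inapproximability of profit and obtain positive results by bounding the profit-to-cost ratio.

The closest positive result that we know is the FPTAS of Gao et al. (2021) for a multiperiod knapsack problem with linear overflow penalties. Read backwards in time, their problem is a single-facility CLSP-BL without holding costs or storage bounds. Section 5 follows their outline: it bounds the optimum through single setups and keeps one state per rounded profit. The additional ingredient there is the valuation of stock. For several facilities we know of no earlier profit guarantee.

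**Techniques.** Our network model contains the multidimensional knapsack problem, whose PTAS also enumerates a few items (Frieze and Clarke 1984). Property 1 below is a standard lattice inequality (Topkis 1978), and our tests use the extension of Lovász (1983). The repeated random thinning in Lemma 2 is in the spirit of Varadarajan (2010).

## 3. Problem Formulation and Optimality

For a single facility, period $t\in\{1,\dots,T\}$ has the following data and variables:

- demand $d_t$, price $b_t$, unit holding cost $h_t$, storage capacity $u_t$ and production capacity $C_t$, all nonnegative integers;
- a nonnegative concave production cost $p_t(\cdot)$ with $p_t(0)=0$, computable in polynomial time;
- production $x_t$, lost-sales $y_t$ and final stock $I_t$.

The CLSP-BL is

$$
\begin{aligned}
\max\ &\sum_{t=1}^T\bigl(b_t(d_t-y_t)-p_t(x_t)-h_tI_t\bigr)\\
\text{s.t. }\ &I_{t-1}+x_t+y_t=d_t+I_t,\qquad I_{t-1}+x_t\le u_t,\\
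&0\le x_t\le C_t,\quad 0\le y_t\le d_t,\quad I_t\ge0,\quad I_0=I_T=0.
\end{aligned}\tag{1}
$$

We write OPT for the optimal profit.

**Example 1.** Let $T=1$, $b_1=1$ and $d_1=u_1=C_1=d$. Let the only production cost be a setup cost of $d-1$. In the cost formulation, the optimum is $d-1$ and the idle schedule costs $d$. For large $d$, the idle schedule is almost optimal in cost and earns none of the optimal profit.

**The network model.** The *network CLSP-BL* is given by a directed multigraph $(V,E)$ with a vertex $o$ that represents the outside market. Arc $e$ has an integer capacity $u_e\ge0$ and an integer unit profit $r_e$ of either sign. A set $\Pi$ of *production arcs*, all leaving $o$, carries integer setup costs $K_e\ge0$. For other arcs, $K_e=0$. A schedule is a circulation $0\le x\le u$, and its profit is
$$\sum_e r_ex_e-\sum_{e:\,x_e>0}K_e.$$
We assume that no positive profit is possible without production arcs.

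To model $W$ facilities, give each facility two vertices per period, joined by an arc with the storage capacity. A production arc enters the first vertex, and a sales arc leads from the second to $o$. Holding, shipping and backlogging are capacitated arcs with nonnegative unit costs between vertices of the same or consecutive periods. This graph has treewidth at most $4W$.

Parallel arcs express concave piecewise linear revenues and convex piecewise linear holding costs. A nondecreasing concave piecewise linear production cost is expressed by one production arc per piece, all feeding a common capacity arc. Splitting a lot among these arcs never helps, because such a cost is subadditive.

**Guard arcs.** Let $R=1+\sum_e|r_e|$. For each $z\ne o$ we add non-production arcs $(o,z)$ and $(z,o)$ with capacity $1$ and unit profit $-R$. Every simple cycle through such a *guard arc* loses money, so optimal circulations do not use them. Let $n\ge2$ be the resulting number of arcs.

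**Prices.** For $Y\subseteq\Pi$, let $E(Y)=(E\setminus\Pi)\cup Y$. Let $f(Y)$ be the maximum of $\sum_er_ex_e$ over circulations on $E(Y)$, minus $\sum_{i\in Y}K_i$. Then $f(\emptyset)=0$ and $\mathrm{OPT}=\max_Yf(Y)$.

For $\lambda\in\mathbb R^V$, let $\Delta_e\lambda$ be the value of $\lambda$ at the head of $e$ minus its value at the tail. Linear programming duality gives

$$
f(Y)=\min_\lambda L_Y(\lambda),\qquad L_Y=\sum_{e\in E(Y)}\varphi_e,\qquad \varphi_e(\lambda)=u_e(r_e+\Delta_e\lambda)^+-K_e. \tag{2}
$$

Adding a constant to all prices changes none of these functions. We call $\lambda$ *normalized* if $\lambda_o=0$.

**Separators.** For a fixed bound on the treewidth, a tree decomposition can be found in polynomial time (Bodlaender 1996). Add $o$ to every bag, and let $w\ge2$ be the largest bag size. Attach each arc as a leaf to a bag containing its ends, delete branches without arcs, and make the tree binary. This gives a rooted tree whose $n$ leaves are the arcs and whose other nodes have two children each.

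For a tree node $v$, let $E_v$ be the set of arcs below it. Let $Z_v$ consist of $o$ and the vertices that touch both $E_v$ and $E\setminus E_v$. Then $|Z_v|\le w$, and $Z_v=\{o\}$ at the root. Define

$$
m_v(Y,\lambda)=\min\Bigl\{\sum_{e\in E_v\cap E(Y)}\varphi_e(\lambda'):\ \lambda'=\lambda\text{ on }Z_v\Bigr\}.
$$

This value depends only on $Y\cap E_v$ and on the prices on $Z_v$. It is computed by a linear program, and at the root it equals $f(Y)$. Define $\bar m_v$ in the same way with $E\setminus E_v$ in place of $E_v$. The parts share only separator vertices, so their minimizers can be joined. Hence

$$
g_v(Y,\lambda):=m_v(Y,\lambda)+\bar m_v(Y,\lambda)=\min\{L_Y(\lambda'):\lambda'=\lambda\text{ on }Z_v\}\ge f(Y), \tag{3}
$$

and, if $v$ has children $v_1$ and $v_2$,

$$
m_v(Y,\lambda)=\min\{m_{v_1}(Y,\lambda')+m_{v_2}(Y,\lambda'):\lambda'=\lambda\text{ on }Z_v\}. \tag{4}
$$

We write $\wedge$ and $\vee$ for the componentwise minimum and maximum.

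**Property 1.** *For $X,Y\subseteq\Pi$ and normalized $\lambda,\mu$,*
$$L_{X\cup Y}(\lambda\wedge\mu)+L_{X\cap Y}(\lambda\vee\mu)\le L_X(\lambda)+L_Y(\mu).$$
*The same inequality holds for each $m_v$. If $X=Y$, normalization is not needed.*

**Proof.** Appendix A.

In particular, $f$ is submodular. Let $P=\max_{i\in\Pi}f(\{i\})$. If $\Pi=\emptyset$ or $P\le0$, the idle schedule is optimal. We therefore assume $P\ge1$ and put $Q=nP$, so that $P\le\mathrm{OPT}\le Q$.

For each $i\in\Pi$ we compute a normalized minimizer $\lambda^i$ of $L_{\{i\}}$ of polynomial size. For $Y\neq\emptyset$ let $\lambda^Y=\bigwedge_{i\in Y}\lambda^i$. Fix a set $S$ with $f(S)=\mathrm{OPT}$.

**Property 2.**
*(a) If $i\notin Y$ and $\lambda$ is normalized, then $L_{Y+i}(\lambda\wedge\lambda^i)\le L_Y(\lambda)+P$. Moreover, $L_Y(\lambda^Y)\le Q$ for $Y\ne\emptyset$.*

*(b) There are weights $\omega_i\ge0$, $i\in S$, with sum OPT such that $f(Y)\ge\sum_{i\in Y}\omega_i$ for all $Y\subseteq S$. In particular, $L_Y\ge0$ for all $Y\subseteq S$.*

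**Proof.** Appendix A.

## 4. Lot-Sizing with Several Facilities: General Case

**Theorem 1.** *Fix a bound on the treewidth. Given a network CLSP-BL within this bound and $\varepsilon\in(0,1)$, a deterministic algorithm finds a feasible schedule with profit at least $(1-\varepsilon)\mathrm{OPT}$ in time $N^{O(\varepsilon^{-1}\log(2/\varepsilon))}$. This applies in particular to any fixed number of facilities.*

### 4.1 Critical Setups

Put $M=3nQ$ and $M'=4w^2nQ$. Call $\lambda$ *admissible* for $Y$ if $L_Y(\lambda)\le M+|Y|P$. For $i\in Y\cap E_v$ let
$$\kappa_v(i,Y,\lambda)=m_v(Y-i,\lambda)-m_v(Y,\lambda).$$
We call $i$ *critical* at $v$ for $Y$ if $\kappa_v(i,Y,\lambda)>M'$ for some $\lambda$ admissible for $Y$. Let $\mathrm{Cr}_v(Y)$ be the set of these arcs. Informally, a critical lot is one that is large compared with the spare capacity around the separator.

**Property 3.**
*(a) If $Y'\subseteq Y$, $i\in Y'\cap E_v$, and $\mu\le\lambda$ are normalized, then $\kappa_v(i,Y',\lambda)\le\kappa_v(i,Y,\mu)$.*

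*(b) If $Y'\subseteq Y$, then $\mathrm{Cr}_v(Y')\subseteq\mathrm{Cr}_v(Y)$.*

*(c) If $v$ has children $v_1,v_2$, then $\mathrm{Cr}_v(Y)\subseteq\mathrm{Cr}_{v_1}(Y)\cup\mathrm{Cr}_{v_2}(Y)$.*

**Proof.** Appendix A.

The next lemma shows that a few cancellations leave only a few critical setups at a given node.

**Lemma 1.** *Let $Y\subseteq S$, let $v$ be a tree node and let $\ell\ge1$ be an integer. There are at most $w^2$ subsets of $Y$, each of size $\ell$, such that every $D\subseteq Y$ meeting all of them satisfies $|\mathrm{Cr}_v(Y\setminus D)|\le w+w^2\ell$.*

**Proof.** If $|Y|\le w+\ell$, no subsets are needed. Otherwise choose, for each $z\in Z_v$, an arc $i\in Y$ with $\lambda^i_z=\lambda^Y_z$. Let $H_0$ be the set of these at most $w$ arcs. For $j\in Y\setminus H_0$, the vectors $\lambda^{Y-j}$ and $\lambda^Y$ agree on $Z_v$.

For such $j$ and for $z,z'\in Z_v$, define the spread
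$$\mathrm{sp}_j(z,z')=\max\{\nu_z-\nu_{z'}:L_{Y-j}(\nu)\le4nQ\}.$$
The feasible set is nonempty by Property 2(a), and the guard arcs make its normalized part compact. For each ordered pair $(z,z')$, form a list of the $\ell$ arcs of $Y\setminus H_0$ with the smallest spreads. These lists are the required subsets.

Suppose $D$ meets every list, and put $Y'=Y\setminus D$. Let $i\in Y'\cap E_v$ belong neither to $H_0$ nor to any list. It suffices to show that $i$ is not critical at $v$ for $Y'$. Take a normalized $\lambda$ admissible for $Y'$, and put $\mu=\lambda\wedge\lambda^Y$.

Fix $(z,z')$, and pick $j\in D$ from its list. Since $Y'\subseteq Y-j$, Properties 1 and 2 give
$$L_{Y-j}(\lambda\wedge\lambda^{Y-j})\le L_{Y'}(\lambda)+L_{Y-j}(\lambda^{Y-j})\le M+2Q\le4nQ.$$
The vector on the left equals $\mu$ on $Z_v$. Therefore
$$\mu_z-\mu_{z'}\le\mathrm{sp}_j(z,z')\le\mathrm{sp}_i(z,z').$$
Shifting a maximizer for the last spread gives a vector $\nu^{zz'}$ with
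$$L_{Y-i}(\nu^{zz'})\le4nQ,\qquad \nu^{zz'}_{z'}=\mu_{z'},\qquad \nu^{zz'}_z\ge\mu_z.$$

For fixed $z'$, the vector $\bigvee_z\nu^{zz'}$ is at least $\mu$ on $Z_v$ and equals $\mu$ at $z'$. Hence $\nu=\bigwedge_{z'}\bigvee_z\nu^{zz'}$ equals $\mu$ on $Z_v$. Since $L_{Y-i}\ge0$, Property 1 bounds its value at the minimum or maximum of two vectors by the sum of their values. Thus $L_{Y-i}(\nu)\le w^2\cdot4nQ=M'$. By Property 3(a) and (3),
$$\kappa_v(i,Y',\lambda)\le\kappa_v(i,Y,\mu)=g_v(Y-i,\mu)-g_v(Y,\mu)\le M'.\qquad\square$$

We now treat all nodes at once. Let $k_0$ be the least integer with $k_0\ge4w^2$ and $40w^2\ln k_0\le\varepsilon k_0$. Then $k_0=O(w^2\varepsilon^{-1}\log(w/\varepsilon))$.

**Lemma 2.** *There is a set $S^*\subseteq S$ with $f(S^*)\ge(1-\varepsilon/2)\mathrm{OPT}$ and $|\mathrm{Cr}_v(S^*)|\le k_0$ for every $v$.*

**Proof.** Suppose that $Y\subseteq S$ has at most $2k$ critical arcs at each node, where $k\ge k_0$. We halve this bound. Set
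$$\ell=\Bigl\lfloor\frac{k-w}{w^2}\Bigr\rfloor\ge\frac{k}{2w^2},\qquad p=\frac{2w^2\ln(2k^2)}{k}\le1.$$
Put each arc of $Y$ into $D$ independently with probability $p$. Call $v$ *bad* if $|\mathrm{Cr}_v(Y\setminus D)|>k$. By Lemma 1, this has probability at most $w^2e^{-p\ell}\le w^2/(2k^2)$. Leaves are never bad.

Let $\bar\omega(v)$ be the largest weight in $Y\cap E_v$, or $0$ if this set is empty. For an inner node $v$, let $v^-$ be a child with the smaller value of $\bar\omega$. Then $\bar\omega(v^-)=\bar\omega(v_1)+\bar\omega(v_2)-\bar\omega(v)$. These terms telescope, so $\sum_v\bar\omega(v^-)\le\mathrm{OPT}$.

Obtain $Y'$ from $Y\setminus D$ by also deleting $\mathrm{Cr}_{v^-}(Y)$ for every bad $v$. We claim that $|\mathrm{Cr}_v(Y')|\le k$ for all $v$. If $v$ is not bad, this follows from Property 3(b). If $v$ is bad, Property 3(b) gives $\mathrm{Cr}_{v^-}(Y')=\emptyset$. By Property 3(c), every critical arc at $v$ is then critical at the other child. The claim follows by induction from the leaves.

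The expected weight deleted is at most
$$\Bigl(p+2k\cdot\frac{w^2}{2k^2}\Bigr)\mathrm{OPT}\le\frac{5w^2\ln k}{k}\,\mathrm{OPT},$$
where we used $k\ge16$. Fix an outcome that satisfies this bound.

Start from $S$, and apply the step for $k=2^jk_0,\dots,2k_0,k_0$, where $2^{j+1}k_0\ge n$. The total weight deleted is at most $(20w^2\ln k_0/k_0)\mathrm{OPT}\le(\varepsilon/2)\mathrm{OPT}$. Property 2(b) completes the proof. $\square$

The set $S^*$ is used only in the analysis.

### 4.2 The Algorithm

Let $c$ be a function on the subsets of $Z_v$ with $c(\emptyset)=c(Z_v)=0$. Its Lovász extension is
$$\hat c(\xi)=\int_{-\infty}^{\infty}c(\{z\in Z_v:\xi_z>\theta\})\,d\theta.$$
A *test* at $v$ is a triple $(\mu,a,c)$ with $\mu\in\mathbb R^{Z_v}$ and $a\in\mathbb R$. A set $A\subseteq\Pi\cap E_v$ *passes* the test if

$$m_v(A,\mu+\xi)\ge a+\hat c(\xi)\quad\text{for all }\xi\in\mathbb R^{Z_v}. \tag{5}$$

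Lowering $a$ or any value of $c$ makes a test easier. For each ordering of the coordinates of $\xi$, the function $\hat c$ is linear. So (5) can be decided by at most $w!$ linear programs.

Put
$$\eta=\frac{\varepsilon}{6n^3},\qquad B=\frac{24w^2n^2}{\eta},\qquad \Theta=2Q+R+\max_{i,z}|\lambda^i_z|+2\sum_eu_e.$$
Let $\chi_X$ denote the indicator vector of $X$. The list $\mathcal T_v$ contains all tests that can be built as follows.

- Choose $\mu_z\in\{\lambda^i_z:i\in\Pi\}$ for each $z\in Z_v$.
- Choose $H\subseteq\Pi\cap E_v$ with $|H|\le k_0$.
- Choose an integer $j$ with $|j|\le B$, and set $a=m_v(H,\mu)+j\eta Q$.
- For each nonempty proper subset $X$ of $Z_v$, choose an integer $j_X$ with $|j_X|\le B$ and a power of two $\tau_X\in[1/\Theta,\Theta]$. Set
$$c(X)=\frac{m_v(H,\mu+\tau_X\chi_X)-m_v(H,\mu)+j_X\eta Q/2}{\tau_X}.$$

The algorithm visits the tree from the leaves upward.

**Step 1.** Form the candidates at $v$. At a leaf, they are the subsets of $\Pi\cap E_v$. At an inner node, they are the unions of one retained set from each child.

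**Step 2.** For each test in $\mathcal T_v$, retain one candidate that passes it, if there is one.

**Step 3.** At the root, take a retained set with the largest value of $f$, and return an optimal circulation for it.

Each list has at most $n^w(n+1)^{k_0}\,O(B\log\Theta)^{2^w}$ tests, and $\log\Theta$ is polynomial in $N$. For fixed $w$, this gives the running time stated in Theorem 1.

### 4.3 Reference Tests

We derive from $S^*$ a reference test at each node and show that $\mathcal T_v$ contains a close approximation of it.

Let $x$ be an optimal circulation for $S^*$. Put $\lambda^\circ=\lambda^{S^*}$ and $\rho_e=r_e+\Delta_e\lambda^\circ$. For $e\in E(S^*)$ define
$$s_e(\delta)=u_e(\rho_e+\delta)^+-x_e(\rho_e+\delta).$$
This function is nonnegative, convex and $u_e$-Lipschitz, and

$$\varphi_e(\lambda^\circ+\xi)=(x_e\rho_e-K_e)+x_e\Delta_e\xi+s_e(\Delta_e\xi). \tag{6}$$

Summing over $E(S^*)$ and using flow conservation, we get

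$$L_{S^*}(\lambda^\circ+\xi)=f(S^*)+\sum_es_e(\Delta_e\xi). \tag{7}$$

Hence $s_e(0)\le Q$ by Property 2. So $\{\delta:s_e(\delta)\le2Q\}$ is a closed interval with ends $-\delta_e^-$ and $\delta_e^+$, where $0<\delta_e^\pm\le\infty$. Define $\sigma_e(\delta)=Q\delta/\delta_e^+$ for $\delta\ge0$ and $\sigma_e(\delta)=Q|\delta|/\delta_e^-$ for $\delta<0$. Then

$$s_e\ge\sigma_e-Q,\qquad \sigma_e(\delta)\le Q\ \Rightarrow\ s_e(\delta)\le2Q,\qquad \sigma_e(\pm1)\le u_e. \tag{8}$$

For the first inequality, note that $\sigma_e\le Q$ on the interval. Beyond a finite end, convexity makes $s_e$ grow at rate at least $Q/\delta_e^\pm$. The implication holds by definition, and the last inequality follows from the Lipschitz bound. For $e\notin E(S^*)$, set $x_e=0$ and $s_e=\sigma_e=0$.

For $X\subseteq Z_v$, let $U$ range over the vertex sets with $U\cap Z_v=X$, and define
$$J_v(X)=\sum_{e\in E_v}x_e\Delta_e\chi_U,\qquad
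\alpha_v(X)=\min_U\sum_{e\in E_v}\sigma_e(\Delta_e\chi_U),\qquad
\beta_v(X)=\min_U\sum_{e\notin E_v}\sigma_e(\Delta_e\chi_U).$$
By flow conservation, $\sum_{e\in E_v}x_e\Delta_e\xi$ depends only on the values of $\xi$ on $Z_v$, so $J_v$ is well defined. A single set $U$ attains both minima, because the two sides share only vertices of $Z_v$. Let $\gamma_v=\alpha_v+\beta_v$. All these functions vanish at $\emptyset$ and at $Z_v$.

Let $n_v\le2n-1$ be the number of nodes in the subtree of $v$, and let $\pi_v=\sum_{e\in E_v\cap E(S^*)}(x_e\rho_e-K_e)$. The *reference test* at $v$ is $(\mu_v,a_v,c_v)$, where $\mu_v$ is the restriction of $\lambda^\circ$ to $Z_v$ and
$$a_v=\pi_v-\eta Q\,(2n|E_v|+n_v),\qquad c_v=J_v+\eta\bigl((2n-n_v)\alpha_v-n_v\beta_v\bigr).$$
Our choice of $\eta$ gives

$$0\le\pi_v-a_v\le3n^2\eta Q=\varepsilon P/2,\qquad |c_v-J_v|\le\gamma_v. \tag{9}$$

**Lemma 3.** *The list $\mathcal T_v$ contains a test $(\mu_v,a,c)$ with $a_v\le a\le a_v+\eta Q$ and $c_v\le c\le c_v+\eta\gamma_v$.*

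**Proof.** The vector $\mu_v$ is an allowed choice. By Lemma 2, so is $H=\mathrm{Cr}_v(S^*)$.

Suppose $L_{S^*}(\lambda)\le M$. Remove the noncritical arcs of $S^*\cap E_v$ one at a time. By Property 3(a), each removal raises $m_v(\cdot,\lambda)$ by at most $M'$. In the other direction, (3) and Property 2(b) give
$$m_v(S^*,\lambda)-m_v(H,\lambda)=g_v(S^*,\lambda)-g_v(H\cup(S^*\setminus E_v),\lambda)\le M.$$
Thus $|m_v(H,\lambda)-m_v(S^*,\lambda)|\le nM'$.

Now suppose that $U\cap Z_v=X$, $\tau\ge0$, and $s_e(\tau\Delta_e\chi_U)\le2Q$ for all $e$. By (7), $L_{S^*}(\lambda^\circ+\tau\chi_U)\le Q+2nQ\le M$. By (6),
$$0\le m_v(S^*,\mu_v+\tau\chi_X)-\pi_v-\tau J_v(X)\le2nQ.$$
Together these estimates give

$$|m_v(H,\mu_v+\tau\chi_X)-\pi_v-\tau J_v(X)|\le5w^2n^2Q. \tag{10}$$

With $\tau=0$, (9) and (10) show that $m_v(H,\mu_v)$ is within $(5w^2n^2+1)Q$ of $a_v$. So a suitable $a$ is available.

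Let $X$ be a nonempty proper subset of $Z_v$, and let $U$ attain $\gamma=\gamma_v(X)$. Some guard arc $e$ enters $U$. It has $s_e(\delta)=(\rho_e+\delta)^+$, so $\sigma_e(1)>0$ and hence $\gamma>0$. Choose a power of two $\tau$ with $Q/(2\gamma)<\tau\le Q/\gamma$. By (8), the pair $(U,\tau)$ satisfies the hypothesis of (10).

This $\tau$ is an allowed choice. The guard arc gives $\rho_e+\tau\le2Q$, so $\tau\le\Theta$. Also $\gamma\le\sum_eu_e$, so $\tau\ge1/\Theta$.

Apply (10) at $\tau$ and at $0$, and use (9):
$$|m_v(H,\mu_v+\tau\chi_X)-m_v(H,\mu_v)-\tau c_v(X)|\le(10w^2n^2+1)Q.$$
The least integer $j_X$ that makes $c(X)\ge c_v(X)$ therefore satisfies $|j_X|\le B$. Consecutive values of $c(X)$ differ by $\eta Q/(2\tau)<\eta\gamma$, which gives the upper bound. $\square$

### 4.4 Proof of Theorem 1

We show by induction that, at every node $v$, some retained set passes the reference test. It suffices to find a candidate that passes the harder test

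$$(\mu_v,\ a_v+\eta Q,\ c_v+\eta\gamma_v). \tag{11}$$

Such a candidate passes the test of Lemma 3. Step 2 then retains a set that passes the test of Lemma 3, and hence also the reference test.

**Case 1.** *$v$ is a leaf with arc $e$.* Test (11) is $(\mu_v,\ \pi_v-2n\eta Q,\ J_v+2n\eta\alpha_v)$. Take the candidate $S^*\cap\{e\}$. If $e\notin E(S^*)$, then $m_v$, $\pi_v$, $J_v$ and $\alpha_v$ all vanish, and the candidate passes.

Otherwise, $s_e\ge2n\eta s_e\ge2n\eta(\sigma_e-Q)$. For $\xi\in\mathbb R^V$ put $U_\theta=\{z:\xi_z>\theta\}$. By (6),
$$\varphi_e(\lambda^\circ+\xi)\ge\pi_v-2n\eta Q+\int\bigl(x_e\Delta_e\chi_{U_\theta}+2n\eta\,\sigma_e(\Delta_e\chi_{U_\theta})\bigr)\,d\theta.$$
The integrand is at least $(J_v+2n\eta\alpha_v)(U_\theta\cap Z_v)$. So the candidate passes (11).

**Case 2.** *$v$ has two children, which we index by $1$ and $2$.* Fix $U\subseteq V$, and evaluate each set function at the intersection of $U$ with its own separator. Clearly $J_v=J_1+J_2$. Minimizing sets for $E_1$, $E_2$ and $E\setminus E_v$ agree with $U$ on all shared vertices, so they can be joined. This gives
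$$\alpha_v\le\alpha_1+\alpha_2,\qquad\beta_1\le\alpha_2+\beta_v,\qquad\beta_2\le\alpha_1+\beta_v.$$
Since $n_v=n_1+n_2+1$, it follows that

$$c_1+c_2\ge J_v+\eta\bigl((2n-n_1-n_2)(\alpha_1+\alpha_2)-(n_1+n_2)\beta_v\bigr)\ge c_v+\eta\gamma_v. \tag{12}$$

Also $a_1+a_2=a_v+\eta Q$.

Let $A_1$ and $A_2$ be retained sets that pass the reference tests of the children. For $\xi\in\mathbb R^V$, integrating (12) over the sets $U_\theta$ gives
$$m_1(A_1,\lambda^\circ+\xi)+m_2(A_2,\lambda^\circ+\xi)\ge a_v+\eta Q+\hat c_v(\xi)+\eta\hat\gamma_v(\xi).$$
The right side depends only on the values of $\xi$ on $Z_v$. By (4), the candidate $A_1\cup A_2$ passes (11). This completes the induction.

At the root, $\pi_v=f(S^*)$, and passing the reference test means $f(A)\ge a_v$. By (9) and Lemma 2, some retained set $A$ satisfies
$$f(A)\ge f(S^*)-\varepsilon P/2\ge(1-\varepsilon)\mathrm{OPT}.$$
The returned circulation respects all capacities and earns at least $f(A)$. $\square$

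## 5. Lot-Sizing with a Single Facility

**Theorem 2.** *Problem (1), with concave production costs and linear holding costs, has an FPTAS. It uses $O(T^4\varepsilon^{-2}\log(2T)\log\bar u)$ arithmetic operations and cost evaluations, where $\bar u=2+\max_tu_t$.*

### 5.1 The Value of Stock

Problem (1) is a concave cost flow problem with integer bounds, so we consider only integer schedules. Set $u_{T+1}=0$. As in Hwang and Van den Heuvel (2009), we tighten the storage capacities so that $u_t\le d_t+u_{t+1}$. Any permitted stock can then be sold by period $T$.

Let $\psi_t(I)$, for $0\le I\le u_t$, be the best profit in periods $t,\dots,T$ from a stock of $I$ when nothing more is produced. We have $\psi_{T+1}(0)=0$ and
$$\psi_t(I)=\max\{b_t(I-I')-h_tI'+\psi_{t+1}(I'):\ (I-d_t)^+\le I'\le\min(I,u_{t+1})\}.$$
To obtain $\psi_t$, lower the slopes of $\psi_{t+1}$ by $h_t$, insert a piece of slope $b_t$ and length $d_t$ in order of slope, and cut off at $u_t$. So each $\psi_t$ is concave with at most $T$ linear pieces, and all are found in $O(T^2)$ time. The slopes are the relative profitabilities of Hwang and Van den Heuvel.

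Let stage $2t-1$ be the moment before production in period $t$, and stage $2t$ the moment after it. Stage $2T+1$ is the end of the horizon. Put $\Psi_q=\psi_{\lceil q/2\rceil}$. Let $F_q(I)$ be the best profit from stage $q$ onward with stock $I$. Then $G_q=F_q-\Psi_q$ is the additional profit that further production makes possible.

**Property 4.** *Each $G_q$ is nonincreasing and at most OPT.*

**Proof.** Appendix A.

A *move* leads from stock $I$ at stage $q$ to stock $I'$ at stage $q+1$, either by producing or by selling and holding. Its *gain* is its profit plus $\Psi_{q+1}(I')-\Psi_q(I)$. Two facts follow from this definition.

- $G_q(I)$ is the maximum, over all moves from $I$, of the gain plus $G_{q+1}(I')$.
- The total gain of a partial schedule equals the profit of its best completion without further production. It is therefore at most OPT.

### 5.2 Algorithm and Proof of Theorem 2

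Let $P=\max_t\max\{\psi_t(x)-p_t(x):0\le x\le\min(C_t,u_t)\}$. The objective is convex on each piece of $\psi_t$, so checking endpoints finds $P$. Separating the units of an optimal schedule by production period gives at most $T$ feasible schedules whose profits add up to OPT. Hence $P\le\mathrm{OPT}\le TP$. If $P=0$, we return the idle schedule.

Otherwise, one of $O(\log(2T))$ values $\Omega=P,2P,4P,\dots$ satisfies $\Omega\le\mathrm{OPT}\le2\Omega$. We run the following procedure for each value and keep the best schedule.

Put $\delta=\varepsilon\Omega/(2T)$. A *label* $(j,I)$ records a partial schedule with stock $I$ and total gain at least $j\delta$. Its *level* $j$ is an integer in $[-2T,\,4T/\varepsilon]$. Stage $1$ has the single label $(0,0)$. At stage $q+1$, keep for each level $j'$ the smallest stock $I'$ that can be reached from a label $(j,I)$ of stage $q$ by a move of gain at least $(j'-j)\delta$.

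For the correct $\Omega$, we claim that each stage $q$ has a label with

$$j\delta+G_q(I)\ge\mathrm{OPT}-(q-1)\delta. \tag{13}$$

This holds at stage $1$. Given such a label, take an optimal move from $I$, with gain $g$ and resulting stock $I'$. Put $j'=j+\lfloor g/\delta\rfloor$. Then $j'\delta+G_{q+1}(I')\ge\mathrm{OPT}-q\delta$. Property 4 gives $j'\ge-2T$, and the bound on total gain gives $j'\le4T/\varepsilon$. So level $j'$ receives a label with stock at most $I'$. Since $G_{q+1}$ is nonincreasing, this label satisfies (13).

At the last stage $G_{2T+1}=0$. We thus obtain a schedule with profit at least $\mathrm{OPT}-2T\delta\ge(1-\varepsilon)\mathrm{OPT}$.

Each stage considers $O(T^2/\varepsilon^2)$ pairs of levels. For a given pair, the feasible values of $I'$ split into $O(T)$ intervals on which $\Psi_{q+1}$ is linear. On each interval the gain is convex in $I'$. If the left endpoint falls short of the required gain, the points that fall short form an initial segment. Bisection then finds the first acceptable point, if there is one, in $O(\log\bar u)$ evaluations. This gives the stated running time. $\square$

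## 6. Limits of Approximation

The $d$-dimensional knapsack problem has items with values $\zeta_i$ and sizes $a_{ij}$, and capacities $A_j$ for $j=1,\dots,d$. All are nonnegative integers. We use three known results.

- For $d=2$, there is no scheme with running time $g(\varepsilon)N^{O(1)}$ unless FPT = W[1] (Kulik and Shachnai 2010).
- For $d=2$, there is no scheme with running time $N^{o(1/\varepsilon)}$ under ETH (Jansen et al. 2016).
- For each $\delta>0$, it is NP-hard to approximate a maximum independent set in an $m$-vertex graph within a factor $m^{1-\delta}$ (Zuckerman 2007).

**Theorem 3.**
*(a) The CLSP-BL with three facilities has no scheme with running time $g(\varepsilon)N^{O(1)}$ unless FPT = W[1]. Under ETH, it has none with running time $N^{o(1/\varepsilon)}$.*

*(b) If the number of facilities is part of the input, approximation within $T^{1-\delta}$ is NP-hard for each $\delta\in(0,1)$.*

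*(c) If (1) is extended by a fixed charge for holding stock in one period, it is NP-hard to decide whether $\mathrm{OPT}>0$.*

**Proof.** Take a knapsack instance with items $1,\dots,T-1$. We may assume that no item has all sizes zero. Put $b=1+\sum_i\zeta_i$. Use $d$ warehouses with ample storage and one plant that cannot carry stock between periods.

In period $i<T$, the plant can produce up to $\sum_ja_{ij}$ units at setup cost $b\sum_ja_{ij}-\zeta_i$. It can ship at most $a_{ij}$ of them to warehouse $j$. In period $T$, warehouse $j$ faces demand $A_j$ at price $b$. There is no other production, shipping, demand or cost. Then
$$f(Y)=\sum_{i\in Y}\zeta_i-b\sum_j\Bigl(\sum_{i\in Y}a_{ij}-A_j\Bigr)^+.$$
This is the knapsack value when $Y$ is feasible, and it is negative otherwise. The reduction therefore preserves approximation ratios. Taking $d=2$ proves (a).

For (b), use one item of value $1$ per vertex of a graph, and one dimension of capacity $1$ per edge. An item has size $1$ in the dimensions of its incident edges and size $0$ in the others.

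For (c), take $d=1$ and merge the plant with the warehouse. Given an integer target $\zeta\ge1$, charge $\zeta-1$ for carrying any stock from period $T-1$ to period $T$. Every schedule that produces anything pays this charge. So $\mathrm{OPT}>0$ exactly when the knapsack optimum is at least $\zeta$. $\square$

## 7. Conclusion

Net profit in capacitated lot-sizing with bounded inventory and lost-sales has a PTAS for any fixed number of facilities, under fixed-charge production costs and linear holding and shipping costs. For one facility it has an FPTAS, even with general concave production costs. Both results rest on the fact that production lots are substitutes for one another. Theorem 3(c) shows that no such guarantee survives when production capacities are combined with concave storage costs, unless P = NP.

Reversing all arcs in Theorem 1 also gives a PTAS for the model in which production costs are linear and each sale carries a fixed charge. The exponent in Theorem 1 grows exponentially with the treewidth, so that scheme is of theoretical interest. We leave open whether this dependence can be made polynomial, and whether two facilities admit an FPTAS.

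## References

1. Ahmed, S., He, Q., Li, S., Nemhauser, G.L. (2016) On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. *SIAM Journal on Optimization* 26.
2. Bodlaender, H.L. (1996) A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25.
3. Chubanov, S., Kovalyov, M.Y., Pesch, E. (2006) An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming* 106.
4. Florian, M., Lenstra, J.K., Rinnooy Kan, A.H.G. (1980) Deterministic production planning: algorithms and complexity. *Management Science* 26.
5. Frieze, A.M., Clarke, M.R.B. (1984) Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research* 15.
6. Gao, Z., Birge, J.R., Gupta, V. (2021) Approximation schemes for multiperiod binary knapsack problems. arXiv:2104.00034.
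7. Halman, N., Orlin, J.B., Simchi-Levi, D. (2012) Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. *Operations Research* 60.
8. Hwang, H.-C., Van den Heuvel, W. (2009) Economic lot-sizing problem with bounded inventory and lost-sales. Econometric Institute Report EI 2009-01.
9. Jansen, K., Land, F., Land, K. (2016) Bounding the running time of algorithms for scheduling and packing problems. *SIAM Journal on Discrete Mathematics* 30.
10. Kulik, A., Shachnai, H. (2010) There is no EPTAS for two-dimensional knapsack. *Information Processing Letters* 110.
11. Lovász, L. (1983) Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.
12. Love, S.F. (1973) Bounded production and inventory models with piecewise concave costs. *Management Science* 20.
13. Sandbothe, R.A., Thompson, G.L. (1990) A forward algorithm for the capacitated lot size model with stockouts. *Operations Research* 38.
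14. Topkis, D.M. (1978) Minimizing a submodular function on a lattice. *Operations Research* 26.
15. Van den Heuvel, W., Kundakcioglu, O.E., Geunes, J., Romeijn, H.E., Sharkey, T.C., Wagelmans, A.P.M. (2012) Integrated market selection and production planning: complexity and solution approaches. *Mathematical Programming* 134.
16. Van Hoesel, C.P.M., Wagelmans, A.P.M. (2001) Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research* 26.
17. Varadarajan, K. (2010) Weighted geometric set cover via quasi-uniform sampling. *Proceedings of the 42nd ACM Symposium on Theory of Computing*.
18. Zuckerman, D. (2007) Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.

## Appendix A. Proofs

**Proof of Property 1.** We argue arc by arc. The numbers $\Delta_e(\lambda\wedge\mu)$ and $\Delta_e(\lambda\vee\mu)$ lie between $\Delta_e\lambda$ and $\Delta_e\mu$ and have the same sum. For $e\in E(X)\cap E(Y)$, convexity therefore gives
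$$\varphi_e(\lambda\wedge\mu)+\varphi_e(\lambda\vee\mu)\le\varphi_e(\lambda)+\varphi_e(\mu).$$
This step does not use normalization.

An arc $e\in X\setminus Y$ leaves $o$. On normalized vectors, $\varphi_e$ is thus a nondecreasing function of the price at its head, and $\varphi_e(\lambda\wedge\mu)\le\varphi_e(\lambda)$. Arcs in $Y\setminus X$ are symmetric. Summing over all arcs proves the inequality for $L$. For $m_v$, apply the same argument to the two minimizers and sum over $E_v$. $\square$

**Proof of Property 2.** (a) Apply Property 1 to $(Y,\lambda)$ and $(\{i\},\lambda^i)$, and use $L_\emptyset\ge f(\emptyset)=0$. Induction from a singleton then gives $L_Y(\lambda^Y)\le|Y|P\le Q$.

(b) Order $S$ arbitrarily. Let $\omega_i$ be the increase in $f$ when $i$ is added to the set of its predecessors. These weights sum to OPT. By submodularity and optimality, $\omega_i\ge f(S)-f(S-i)\ge0$. If $Y\subseteq S$ is built up in the same order, submodularity shows that adding $i$ increases $f$ by at least $\omega_i$. $\square$

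**Proof of Property 3.** (a) Apply Property 1 for $m_v$ to $(Y',\lambda)$ and $(Y-i,\mu)$. This gives
$$m_v(Y,\mu)+m_v(Y'-i,\lambda)\le m_v(Y',\lambda)+m_v(Y-i,\mu),$$
which is the claim.

(b) Assume $Y'\ne Y$, and let a normalized $\lambda$ witness $i\in\mathrm{Cr}_v(Y')$. Repeated use of Property 2(a) shows that $\lambda\wedge\lambda^{Y\setminus Y'}$ is admissible for $Y$. By part (a), it witnesses $i\in\mathrm{Cr}_v(Y)$.

(c) Let $\lambda$ witness $i\in\mathrm{Cr}_v(Y)$, and say $i\in E_{v_1}$. At the vertices outside $Z_v$ that touch $E_v$, replace $\lambda$ by a minimizer for $m_v(Y,\lambda)$. This preserves admissibility and the value of $\kappa_v$. Now
$$m_v(Y,\lambda)=\sum_{e\in E_v\cap E(Y)}\varphi_e(\lambda)\ge m_{v_1}(Y,\lambda)+m_{v_2}(Y,\lambda).$$
By (4),
$$m_v(Y-i,\lambda)\le m_{v_1}(Y-i,\lambda)+m_{v_2}(Y,\lambda).$$
Subtracting gives $\kappa_{v_1}(i,Y,\lambda)\ge\kappa_v(i,Y,\lambda)>M'$. $\square$

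**Proof of Property 4.** Let $I\ge1$. Take a schedule attaining $F_q(I)$ and a schedule without production attaining $\Psi_q(I-1)$. Both end with no stock, so the first sells more in total. Let $t$ be the first period in which it sells more than the second. Up to the sale in period $t$, its stock exceeds that of the second by at least one unit.

Transfer one unit from the first schedule to the second, namely a unit held from stage $q$ and sold in period $t$. Both schedules remain feasible. Their total profit is unchanged, because revenue and holding costs are linear. Hence
$$F_q(I-1)+\Psi_q(I)\ge F_q(I)+\Psi_q(I-1),$$
that is, $G_q(I)\le G_q(I-1)$. Finally, $G_q(0)=F_q(0)\le\mathrm{OPT}$, since a schedule may stay idle until stage $q$. $\square$
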